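\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[T1]{fontenc}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf A Short Proof of Full-Pair Inference\\
from Aggregated Relational Data}
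\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated relational data (ARD) give each respondent's number of ties to a few
groups. Tseng (2026) tests an additive-logit network model with such data by
summing a sign score over respondent pairs of equal degree. The main theorem of
that paper says that the sum has variance of order $n$, that an observable
estimator of this variance is consistent, and that the centered sum is
asymptotically normal, so that the test is conservative. Its proof bounds
cumulants of every order through a diagram expansion. We give a short,
self-contained proof of the whole theorem. After respondents are grouped into
narrow activity windows, each dyad affects at most six window sums, and a
martingale argument with fourth moments gives normality. The only local limit
theorem required is one-dimensional. The proof also gives a rate for the
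variance estimator and covers a complete census.
\end{abstract}

\section{Introduction}

In an ARD survey, respondents report their number of contacts in each of
several groups, and individual ties remain hidden. \citet{tseng2026} asks
whether two respondents of equal degree tend to differ in the same direction on
two such counts. Under an additive-activity model they do not, and the
full-pair test looks for a violation by summing over all eligible pairs in one
network. Theorem~5.3 of that paper justifies the test.

The difficulty is dependence. Any two respondents share a possible tie, so even
disjoint pairs have dependent scores, and one tie can create or destroy a
degree match. The original argument controls this dependence for products of
arbitrarily many scores. It uses lattice estimates in every fixed dimension,
independent copies of rows, and a connected-diagram formula for cumulants.

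We give a proof that needs none of these. It rests on two observations. First,
only respondents whose activities are within $n^{-1/2}\log n$ of each other can
match, apart from a negligible event. The statistic therefore splits into
window sums, and no dyad enters more than six of them. Sums with this structure
obey a central limit theorem under a fourth-moment condition. Second, a window
contains few nodes, and their reports are independent once the ties among them
are fixed. The bounded-differences inequality then supplies both the fourth
moments and the concentration of the variance estimator.

\paragraph{Design conditions.}
We work under the hypotheses of the original theorem and prove all of its
conclusions. No lemma of \citet{tseng2026} is used. The outside results are the
inequalities of Hoeffding, McDiarmid and Burkholder and the martingale central
limit theorem, each stated in the appendix that uses it. The thinning test and
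the power results of that paper are separate statements and are not treated
here.

Section~\ref{sec:experiment} fixes notation. Section~\ref{sec:sign} gives the
sign of the null mean, Section~\ref{sec:read} the general normal limit, and
Section~\ref{sec:main} the main theorem. Section~\ref{sec:related} identifies
the ideas taken from earlier work. The appendices contain the complete proofs.

\section{Observable Experiment and Null Model}
\label{sec:experiment}

The nodes $1,\ldots,n$ are partitioned into \emph{groups} $G,H,O$, and $g(i)$
is the group of $i$. The two \emph{roles} are $B=G\cup H$ and $O$. Under the
null, $A_{ii}=0$ and the dyads $A_{ij}=A_{ji}$, $i<j$, are independent
Bernoulli variables with means
\begin{equation}
p_{ij}=\Lambda(\mu+\alpha_i+\alpha_j),\qquad \Lambda(x)=(1+e^{-x})^{-1},
\label{eq:null}
\end{equation}
where the activities $\alpha_i$ are nonrandom. The \emph{report} of node $i$ is
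the vector $W_i\in\Z^3$ with coordinates $W_{ig}=\sum_{k\in g}A_{ik}$, and its
degree is $D_i=\sum_gW_{ig}$. The pair score is
\[
h_{ij}=h(W_i-W_j),\qquad
h(w)=\ind\{w_G+w_H+w_O=0\}\sgn(w_G)\sgn(w_H),
\]
with $\sgn(0)=0$. The function $h$ is even, so $h_{ij}=h_{ji}$.

The set $S$ of respondents, called the \emph{frame}, is independent of the
network. It is either a Bernoulli sample with inclusion probability $\rho_n$ or
a simple random sample of size $n\rho_n$.

\section{Exact Sign of the Null Mean}
\label{sec:sign}

\begin{proposition}[Finite sign restriction]
\label{prop:sign}
Under \eqref{eq:null} with arbitrary activities, $\E h_{ij}\le0$ for all
$i\in B$ and $j\in O$.
\end{proposition}

\paragraph{Proof sketch.}
An exponential tilt, which cancels when the degrees agree, makes the laws of
the three external count differences symmetric and unimodal. Reflecting one
coordinate then writes the expectation as a sum of nonpositive terms.
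Appendix~\ref{app:sign} gives the calculation. The proposition is the part of
\citet[Theorem~3.1]{tseng2026} that the test requires.

\section{Normal Limit for Read-\texorpdfstring{$k$}{k} Sums}
\label{sec:read}

Let $X_1,\ldots,X_N$ be independent. Variables $Y_1,\ldots,Y_K$ form a
\emph{read-$k$ family} if each $Y_b$ is a function of $(X_x)_{x\in J_b}$ and no
index $x$ belongs to more than $k$ of the sets $J_b$ \citep{gavinsky2015}. The
sets may be large, and every two of them may intersect.

\begin{proposition}[Read-$k$ normal limit]
\label{prop:read}
Fix $k$, and consider a sequence of centered read-$k$ families with finite
fourth moments. Put $\sigma^2=\Var(\sum_bY_b)>0$ and $\tau=\max_b\|Y_b\|_4$. If
$K^{3/4}\tau^2/\sigma^2\to0$, then $\sigma^{-1}\sum_bY_b\Rightarrow N(0,1)$.
\end{proposition}

\paragraph{Proof sketch.}
Reveal the inputs one at a time. The quadratic variation of the resulting
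martingale has mean $\sigma^2$. Revealing the inputs in the same way shows that
its variance is $O(K^{3/2}\tau^4)$, and the martingale central limit theorem
applies. See Appendix~\ref{app:read}.

\section{Full-Pair One-Network Inference}
\label{sec:main}

\begin{assumption}[Regular profile]
\label{ass:profile}
Let $c_G,c_H,c_O$ be fixed positive integers with sum $L$, and let $n=Lm_n$.
For each $k\le m_n$, group $g$ has $c_g$ nodes of activity
$m_g\{(k-1/2)/m_n\}$. Each $m_g$ is a fixed function on $[0,1]$ whose
derivative is Lipschitz and bounded away from zero. The logits in
\eqref{eq:null} stay in a fixed compact interval, and $\rho_n\to\rho\in(0,1]$.
With $I_g=m_g([0,1])$, the intensities
\[
\lambda_g(a)=\frac{c_g}{L\,m_g'\{m_g^{-1}(a)\}}\ind\{a\in I_g\},
\qquad \lambda_B=\lambda_G+\lambda_H,
\]
satisfy the overlap condition $\int\lambda_B\lambda_O>0$.
\end{assumption}

Let $e$ range over the pairs formed by a respondent in $B$ and a respondent in
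$O$. Suppressing $n$ and $S$ from the notation, put
\[
U=\sum_eh_e,\qquad U_2=\sum_eh_e^2,\qquad s_i=\sum_{e\ni i}h_e.
\]

\begin{definition}[Clipped full-pair statistic]
\label{def:test}
Rank the respondents of each role by degree, with a fixed rule for ties. Cut
each ranking, at positions determined by $S$, into consecutive blocks whose
sizes are within constant factors of the $2/3$ power of the number ranked. Let
$\widehat b_i$ be the average of $s_j$ over the other members of the block of
$i$. Set
\[
\widehat V=\sum_{i\in S}s_i^2-U_2-\sum_{i\in S}\widehat b_i^{\,2},\qquad
\widehat V_\dagger=\Bigl\{\widehat V\vee\frac{n}{\log^2(n+e)}\Bigr\}
\wedge n\log(n+e),\qquad
\mathcal T=\frac{U}{\widehat V_\dagger^{1/2}}.
\]
\end{definition}

This is the statistic of \citet[Definition~5.2]{tseng2026}, where
$\sum_is_i^2-U_2$ is written $A_n^S+T_n^S$. Its value on frames too small to
form blocks is immaterial. Below, $\tO(x)$ denotes a quantity of absolute value
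at most $Cx\log^Cn$ for a constant $C$. An event holds \emph{with overwhelming
probability} (w.o.p.) if it fails with probability $O(n^{-k})$ for every fixed
$k$.

\begin{theorem}[Conservative full-pair inference]
\label{thm:main}
Under \eqref{eq:null} and Assumption~\ref{ass:profile}, there are sets of
frames $\cG_n$ with $\Pp(S\in\cG_n)\to1$ and constants $0<c<C<\infty$ for which
the following hold, conditionally on $S$ and uniformly over $S\in\cG_n$.
\begin{enumerate}
\item[(i)] The variance $\sigma^2=\Var(U\mid S)$ satisfies
$cn\le\sigma^2\le Cn$.
\item[(ii)] $\widehat V/\sigma^2=1+\tO(n^{-1/6})$ w.o.p.
\item[(iii)] $\{U-\E(U\mid S)\}/\sigma\Rightarrow N(0,1)$.
\item[(iv)] $\E(U\mid S)\le0$, and for each level $\alpha\in(0,1/2)$, with
normal quantile $z_{1-\alpha}$,
\[
\limsup_n\sup_{S\in\cG_n}\Pp(\mathcal T>z_{1-\alpha}\mid S)\le\alpha.
\]
\end{enumerate}
Moreover, $\limsup_n\Pp(\mathcal T>z_{1-\alpha})\le\alpha$ under either
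sampling design.
\end{theorem}

\paragraph{Proof outline.}
Discard pairs whose activities differ by more than $\delta=n^{-1/2}\log n$.
Sums of $s_i$, of $s_i^2$, and of squared scores over a window of length
$\delta$ fluctuate by $\tO(n^{1/4})$. A local limit for one pair shows that the
mean effect of an outside tie on its score is, to leading order, odd in the
activity gap. These effects cancel over partners, which gives
\[
\sigma^2=\sum_i\Var(s_i\mid S)-\E(U_2\mid S)+\tO(\sqrt n).
\]
The first sum is $O(n)$ and is asymptotically at least twice the second term,
which has order $n$. This gives (i). The window bound and the smoothness of
$\E(s_i\mid S)$ in the activity give (ii). Proposition~\ref{prop:read} with
$k=6$ gives (iii), and Proposition~\ref{prop:sign} gives (iv).
Appendix~\ref{app:main} carries out these steps.

\begin{remark}[Comparison with the original statement]
Theorem~5.3 of \citet{tseng2026} is the case $\rho<1$, with convergence in
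probability in place of the rate in (ii).
\end{remark}

\section{Related Work}
\label{sec:related}

The statistic and the theorem are due to \citet{tseng2026}, whose proof is the
only earlier one we know. The revised version of that paper also proceeds
through cumulants and a comparison with independent rows. We keep several of
its ideas: sorting covariances by the overlap of two pairs, conditioning on the
four dyads between disjoint pairs, cancelling the leading term by reflection,
counting close pairs for the lower bound, and comparing degree ranks with
activity ranks. The midpoint tilt of Appendix~\ref{app:sign} also appears
there, as a tool for local estimates.

Four parts of that proof are replaced. Proposition~\ref{prop:read} takes the
place of the cumulant expansion and of the lattice estimates of arbitrary
dimension and order that support it. One concentration lemma takes the place of
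the separate covariance expansions for block sums, squared scores and products
of scores. The law of total variance takes the place of the auxiliary directed
network and its Hoeffding decomposition. Finally, the sign restriction no
longer depends on the strongly Rayleigh theory of \citet{borcea2009}.

Read-$k$ families were studied by \citet{gavinsky2015}, who proved tail bounds.
We know no reference for Proposition~\ref{prop:read} and prove it by the
classical martingale method. Other normal approximations for functions of
independent inputs include those of \citet{chatterjee2008} and
\citet{eichelsbacher2021}, and \citet{lin2009} treat degree counts in
inhomogeneous random graphs. Applying the bounded-differences inequality to a
Lipschitz extension \citep{mcshane1934} from a typical set is a known device;
see \citet{combes2015}, and \citet{warnke2016} for a related method.
Lemma~\ref{lem:llt} is a classical local limit estimate
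\citep[cf.][Chapter~VII]{petrov1975}. The preservation of symmetric unimodality
under convolution goes back to Wintner.

\section{Discussion}

The proof separates the uses of the assumptions. The logistic form gives the
exact sign of the mean. Smoothness of the activity profiles gives the
cancellation among disjoint pairs and justifies the block averages, and overlap
gives the variance lower bound. Once the variance is known to have order $n$,
normality uses only that edge probabilities avoid zero and one, that expected
degrees are spread out, and that the score is bounded and vanishes for unequal
degrees. That step therefore applies to other bounded scores of degree-matched
pairs whenever their sum has variance of order $n$.

\appendix

\section{Proof of the Sign Restriction}
\label{app:sign}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
By symmetry between $G$ and $H$, take $i\in G$. The sums
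$V_g=\sum_{k\in g\setminus\{i,j\}}(A_{ik}-A_{jk})$ and the dyad $A_{ij}$ are
independent, and
\[
W_i-W_j=(V_G-A_{ij},\,V_H,\,V_O+A_{ij}).
\]
Put $r_g(x)=e^{-(\alpha_i-\alpha_j)x/2}\,\Pp(V_g=x)$. The odds ratio of
$p_{ik}$ to $p_{jk}$ is $e^{\alpha_i-\alpha_j}$ for every $k$. Hence $r_g$ is a
convolution of sequences $(u_k,v_k,u_k)$ on $\{-1,0,1\}$, where
\[
u_k=\{p_{ik}p_{jk}(1-p_{ik})(1-p_{jk})\}^{1/2},\qquad
v_k=p_{ik}p_{jk}+(1-p_{ik})(1-p_{jk})\ge2u_k.
\]
By induction, $r_g$ is even and nonincreasing in $|x|$. Indeed, suppose $r$ has
these properties and put $d(x)=r(x)-r(x+1)$. Convolution with one more factor
replaces $d(x)$ by $u_kd(x-1)+v_kd(x)+u_kd(x+1)$. This is nonnegative for
$x\ge1$, and also for $x=0$ because $d(-1)=-d(0)$.

The three tilts multiply to one when $V_G+V_H+V_O=0$. So, for $a\in\{0,1\}$,
\[
\E(h_{ij}\mid A_{ij}=a)
=\sum_{x\in\Z}\sum_{z\ge1}r_G(x)r_H(z)\sgn(x-a)\{r_O(x+z)-r_O(x-z)\}.
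\]
For $x\ge1$ the sign is nonnegative and the bracket is nonpositive. For
$x\le-1$ the reverse holds, and for $x=0$ the bracket vanishes. Every term is
therefore nonpositive.
\end{proof}

\section{Proof of the Read-\texorpdfstring{$k$}{k} Normal Limit}
\label{app:read}

We use two facts about martingale differences $d_x$. Burkholder's inequality
gives $\E(\sum_xd_x^2)^2\le C\,\E(\sum_xd_x)^4$ with an absolute constant
\citep{burkholder1973}. If a triangular array of martingale differences has
$\E\max_xd_x^2\to0$ and $\sum_xd_x^2\to1$ in probability, then
$\sum_xd_x\Rightarrow N(0,1)$ \citep[Theorem~2.3]{mcleish1974}.

\begin{proof}[Proof of Proposition~\ref{prop:read}]
Write $\nabla_xF=\E(F\mid X_1,\ldots,X_x)-\E(F\mid X_1,\ldots,X_{x-1})$, so
that $\Var F=\sum_x\E(\nabla_xF)^2$. If $F$ depends only on the inputs in a set
$J$, then by independence so does $\nabla_xF$, and $\nabla_xF=0$ for
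$x\notin J$. Put
\[
d_{xb}=\nabla_xY_b,\qquad d_x=\sum_bd_{xb},\qquad
Z_{ab}=\sum_xd_{xa}d_{xb},\qquad Q=\sum_xd_x^2=\sum_{a,b}Z_{ab}.
\]
Then $\sum_xd_x=\sum_bY_b$ and $\E Q=\sigma^2$. Burkholder's inequality gives
$\|Z_{bb}\|_2\le C\tau^2$, so $Z_*=\max_bZ_{bb}$ has
$\|Z_*\|_2\le CK^{1/2}\tau^2$. Each $d_x$ has at most $k$ nonzero summands,
whence $\E\max_xd_x^2\le k^2\E Z_*=o(\sigma^2)$. It remains to prove that
$\Var Q=o(\sigma^4)$.

The variable $Z_{ab}=Z_{ba}$ depends only on the inputs in $J_a\cup J_b$. By
inclusion--exclusion,
\[
\nabla_xQ=2\sum_{a:\,x\in J_a}\nabla_x\Bigl(\sum_bZ_{ab}\Bigr)
-\sum_{a,b:\,x\in J_a\cap J_b}\nabla_xZ_{ab}.
\]
The right side has at most $k+k^2$ terms. Squaring, taking expectations and
summing over $x$ gives
\[
\Var Q\le C_k\Bigl\{\sum_a\Var\Bigl(\sum_bZ_{ab}\Bigr)
+\sum_{a,b}\Var Z_{ab}\Bigr\}
\le2C_k\,\E\sum_a\Bigl(\sum_b|Z_{ab}|\Bigr)^2.
\]
Two applications of Cauchy--Schwarz give
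\[
\Bigl(\sum_b|Z_{ab}|\Bigr)^2
\le\Bigl(\sum_{x\in J_a}|d_{xa}|\sum_b|d_{xb}|\Bigr)^2
\le kZ_{aa}\sum_{x\in J_a}\sum_bd_{xb}^2.
\]
Each $x$ lies in at most $k$ of the sets $J_a$, so the sum of these bounds over
$a$ is at most $k^2Z_*\sum_bZ_{bb}$. Therefore
\[
\Var Q\le2k^2C_k\|Z_*\|_2\sum_b\|Z_{bb}\|_2=O(K^{3/2}\tau^4)=o(\sigma^4).
\qedhere
\]
\end{proof}

\section{Full-Pair Null Inference}
\label{app:main}

Suppose a function of $N$ independent variables changes by at most $\beta$ when
one variable is changed. Then it deviates from its mean by more than $x$ with
probability at most $2\exp\{-2x^2/(N\beta^2)\}$ \citep{mcdiarmid1989}. For sums
this is Hoeffding's inequality, which also holds, with $\beta=1$, for a
hypergeometric count with $N$ draws \citep{hoeffding1963}.

Throughout, $n$ is large; for the finitely many other $n$, take $\cG_n$ empty.
Constants may change from line to line. All bounds are uniform over
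$S\in\cG_n$ and over the nodes and sets involved. In particular, polynomially
many of the w.o.p.\ events below hold simultaneously w.o.p.

\subsection{Good frames and localization}

For an interval $J$, let $N_g(J)$ and $N_g^S(J)$ count the nodes and the
respondents of group $g$ with activity in $J$. Counting grid points gives
\begin{equation}
N_g(J)=n\int_J\lambda_g+O(1)\le C(1+n|J|).
\label{eq:packing}
\end{equation}
Let $\cG_n$ consist of the frames with
$|N_g^S(J)-\rho_nN_g(J)|\le N_g(J)^{1/2}\log n$ for all $g$ and $J$. Each
$N_g^S(J)$ is binomial or hypergeometric with $N_g(J)$ draws, and intervals
determine only $O(n^2)$ node sets. Hoeffding's inequality therefore gives
$\Pp(S\in\cG_n)\to1$.

From now on fix $S\in\cG_n$ and omit the conditioning. For either role $r$,
\begin{equation}
N_r^S(J)=n\rho_n\int_J\lambda_r+O\{(1+n|J|)^{1/2}\log n\}.
\label{eq:count}
\end{equation}
The word \emph{endpoint} will mean one of the at most six endpoints of
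$I_G,I_H,I_O$. Between consecutive endpoints, $\lambda_r$ is Lipschitz, and it
is either zero or bounded away from zero.

Put $\delta=n^{-1/2}\log n$ and $\bar d(a)=\sum_k\Lambda(\mu+a+\alpha_k)$. Here
and below, $a$ ranges over the convex hull of the three supports. We have
$\bar d\,'\asymp n$ and $\E D_i=\bar d(\alpha_i)+O(1)$. Hoeffding's inequality
shows that w.o.p.
\begin{equation}
D_i>D_j\quad\text{whenever}\quad\alpha_i>\alpha_j+\delta.
\label{eq:order}
\end{equation}
Call $i$ and $j$ \emph{partners}, written $i\sim j$, if they are respondents of
opposite roles and $|\alpha_i-\alpha_j|\le\delta$. On \eqref{eq:order}, only
partner pairs contribute to $U$, $U_2$ and the $s_i$. These statistics are
bounded by $n^2$, so deleting all other pairs leaves them unchanged w.o.p.\ and
changes their means and variances by $o(1)$. It suffices to prove (i)--(iii)
after this deletion, and \emph{all pair sums now run over partner pairs}. By
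\eqref{eq:packing}, a respondent has $\tO(\sqrt n)$ partners, and there are
$\tO(n^{3/2})$ partner pairs.

Write $b_i=\E s_i$, and let $\cA_I$ denote the dyads with both ends in a node
set $I$.

\begin{lemma}[One-dimensional local limit]
\label{lem:llt}
Let $V=\sum_{l\le N}\pm\xi_l$ with fixed signs, where $N\asymp n$ and the
$\xi_l$ are independent Bernoulli variables with means in a fixed compact
subset of $(0,1)$. Let $q$ be its mass function, $\phi$ the normal density with
the same mean and variance, and $\Delta f(x)=f(x)-f(x-1)$. Then
\[
\sup_{\Z}|q-\phi|=O(n^{-1}),\qquad
\sup_{\Z}|\Delta q-\Delta\phi|=O(n^{-3/2}),\qquad
\sum_{\Z}|\Delta q|=2\max q=O(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
For $|u|\le\pi$, the characteristic functions of a centered summand and of the
matching normal variable are at most $e^{-cu^2}$ in modulus and differ by
$O(|u|^3)$. By telescoping, the characteristic functions of $q$ and $\phi$
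differ there by at most $Cn|u|^3e^{-cnu^2}$. The normal contribution from
$|u|>\pi$ is exponentially small, so Fourier inversion gives the first bound.
Applying $\Delta$ inserts a factor of modulus at most $|u|$, which gives the
second. Finally, $q$ is a convolution of log-concave sequences and hence
unimodal, so $\sum|\Delta q|=2\max q$. The first bound gives
$\max q=O(n^{-1/2})$.
\end{proof}

\subsection{Concentration in an activity window}

\begin{lemma}[Window concentration]
\label{lem:window}
With overwhelming probability, $\max_i|s_i|\le\log^2n$. Let $\cC$ be a
nonrandom set of respondents with activities in an interval of length $\delta$,
and let $F$ be any of
\[
\sum_{i\in\cC}s_i,\qquad\sum_{i\in\cC}s_i^2,\qquad
\sum_{i\in\cC}\sum_{j\sim i}h_{ij}^2.
\]
Then $F-\E F=\tO(n^{1/4})$ w.o.p.
\end{lemma}

\begin{proof}
Let $I$ consist of $\cC$ and all partners of its members, so that
$|I|=O(\sqrt n\log n)$. Given $\cA_I$, the reports $(W_i)_{i\in I}$ are
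independent. Each is a fixed vector plus three independent counts of ties to
nodes outside $I$, and Lemma~\ref{lem:llt} applies to these counts. Hence
\begin{equation}
\max_d\Pp(D_i=d\mid\cA_I)=O(n^{-1/2}),\qquad i\in I.
\label{eq:atom}
\end{equation}
The number of nodes in $I$ of any given degree is thus conditionally a sum of
independent indicators with total mean $O(\log n)$. It reaches
$M=\lfloor\log^2n\rfloor$ with probability at most $(C\log n)^M/M!$. So w.o.p.\
the array $(W_i)_{i\in I}$ lies in the set $\mathcal W$ of arrays in which no
degree occurs more than $M$ times. Taking $\cC=\{i\}$ proves the first claim.

As a function of the array, $F$ is a sum of terms indexed by ordered pairs or
triples from $I$. Each term is bounded by one and vanishes unless its nodes
have a common degree. On $\mathcal W$, a node occurs in at most $3M^2$ nonzero
terms. Thus $F$ is $6M^2$-Lipschitz on $\mathcal W$ for the distance
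$\operatorname{dist}(w,w')=\#\{i:w_i\ne w_i'\}$. The function
\[
F^*(w)=\min_{w'\in\mathcal W}\{F(w')+6M^2\operatorname{dist}(w,w')\}
\]
equals $F$ on $\mathcal W$ and is $6M^2$-Lipschitz everywhere. Both functions
are polynomially bounded, so $F=F^*$ w.o.p.\ and $\E F=\E F^*+o(1)$.

McDiarmid's inequality, applied to the reports given $\cA_I$, shows that w.o.p.
\[
F^*-\E(F^*\mid\cA_I)=\tO(|I|^{1/2})=\tO(n^{1/4}).
\]
Switching one dyad in $\cA_I$ translates the conditional laws of two reports by
unit vectors. By Lemma~\ref{lem:llt}, each of the two laws moves by
$O(n^{-1/2})$ in total variation. The arrays before and after the switch can
therefore be coupled at expected distance $O(n^{-1/2})$, so
$\E(F^*\mid\cA_I)$ changes by $\tO(n^{-1/2})$. There are at most
$|I|^2=\tO(n)$ such dyads. A second application of McDiarmid's inequality gives
$\E(F^*\mid\cA_I)-\E F^*=\tO(1)$ w.o.p.
\end{proof}

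\subsection{The pair kernel and its row sums}

\begin{lemma}[Pair response]
\label{lem:pair}
There are smooth functions $\kappa(a,t)$ and $\gamma_g(a,t)$, depending on $n$
and defined for $|t|\le\delta$, such that $\gamma_g$ is odd in $t$,
\begin{equation}
|\kappa|+|\partial_a\kappa|+\delta|\partial_t\kappa|=\tO(n^{-1/2}),\qquad
|\gamma_g|+\delta|\partial_t\gamma_g|=\tO(n^{-1}),
\label{eq:kernel}
\end{equation}
and the following hold for $i\sim j$ and $(a,t)=(\alpha_i,\alpha_i-\alpha_j)$.
\begin{enumerate}
\item[(a)] $\E h_{ij}=\kappa(a,t)+\tO(n^{-1})$.
\item[(b)] Let $T=\{i,j,k,l\}$ have four elements. Switching $A_{ik}$ from $0$
to $1$, with the rest of $\cA_T$ fixed, changes $\E(h_{ij}\mid\cA_T)$ by
$\gamma_{g(k)}(a,t)+\tO(n^{-3/2})$.
\item[(c)] If $|t|\le n^{-1/2}$, then $\E h_{ij}^2\ge cn^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v_g(a)=\sum_{k\in g}\Lambda'(\mu+a+\alpha_k)$, so that $v_g\asymp n$ and
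$v_g'=O(n)$. Let $\phi_{a,t}$ be the normal density on $\mathbb R^3$ with
independent coordinates of means $tv_g(a)$ and variances $2v_g(a)$. With
$\mathcal B=\{w\in\Z^3:\|w\|_\infty\le\sqrt n\log^2n\}$, define
\[
\kappa(a,t)=\sum_{w\in\mathcal B}h(w)\phi_{a,t}(w),\qquad
\gamma_g(a,t)=-\sum_{w\in\mathcal B}h(w)\,\partial_{w_g}\phi_{a,t}(w).
\]
Since $h$ is even and $\phi_{a,-t}(-w)=\phi_{a,t}(w)$, the function $\gamma_g$
is odd in $t$.

A univariate normal density with variance of order $n$ is uniformly
$O(n^{-1/2})$. Each derivative in its argument or mean multiplies this bound by
$O(n^{-1/2})$, and each derivative in its variance multiplies it by
$O(n^{-1})$. Thus $\phi_{a,t}=O(n^{-3/2})$, and the operators $\partial_{w_g}$,
$\partial_a$ and $\partial_t$ multiply this bound by $O(n^{-1/2})$, $\tO(1)$
and $O(\sqrt n)$, respectively. The function $h$ is nonzero at only $\tO(n)$
points of $\mathcal B$, so \eqref{eq:kernel} follows.

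Take any four-element set $T\supset\{i,j\}$. Then $W_i-W_j=V+x$, where $x$ is
bounded and determined by $\cA_T$, and
$V_g=\sum_{m\in g\setminus T}(A_{im}-A_{jm})$. The coordinates of $V$ are
independent of each other and of $\cA_T$. Taylor's formula gives
\begin{align*}
\E V_g&=tv_g(a)+O(1+nt^2)=tv_g(a)+\tO(1),\\
\Var V_g&=2v_g(a)+O(1+n|t|)=2v_g(a)+\tO(\sqrt n).
\end{align*}
By Lemma~\ref{lem:llt} and the derivative bounds above, the mass function of
$V_g+x_g$ is uniformly within $\tO(n^{-1})$ of the $g$th factor of
$\phi_{a,t}$. Its first difference is uniformly within $\tO(n^{-3/2})$ of the
derivative of that factor. Multiplying the three coordinates gives, for the
unit vector $\mathbf e_g$ and any fixed bounded $x$,
\begin{align}
\Pp(V+x=w)&=\phi_{a,t}(w)+\tO(n^{-2}),\label{eq:mass}\\
\Pp(V+x+\mathbf e_g=w)-\Pp(V+x=w)
&=-\partial_{w_g}\phi_{a,t}(w)+\tO(n^{-5/2}).\label{eq:diff}
\end{align}
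Since $\E V_g=O(\sqrt n\log n)$, Hoeffding's inequality places $V+x$ and
$V+x+\mathbf e_g$ in $\mathcal B$ w.o.p. Multiply \eqref{eq:mass} and
\eqref{eq:diff} by $h(w)$ and sum over $\mathcal B$. The first sum proves (a).
The second proves (b), because the switch adds $\mathbf e_{g(k)}$ to $x$. For
(c), the points $w=(y,z,-y-z)$ with $1\le y,z\le\sqrt n$ have $h(w)=1$, and
\eqref{eq:mass} gives each of them probability at least $cn^{-3/2}$.
\end{proof}

For a partner pair $e=\{i,j\}$, write
$\gamma_{i,e}^g=\gamma_g(\alpha_i,\alpha_i-\alpha_j)$, and put
$\Gamma_i^g=\sum_{e\ni i}\gamma_{i,e}^g$. Call a point or an interval of
activities \emph{regular} if no endpoint lies within $\delta$ of it.

\begin{lemma}[Row sums]
\label{lem:rows}
For each $g$, $\sum_i|\Gamma_i^g|=\tO(n^{1/4})$. If $i$ and $i'$ are
respondents of the same role with activities in a regular interval $J$, then
$b_i-b_{i'}=\tO(n^{-1/4}+|J|)$.
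\end{lemma}

\begin{proof}
Let $\alpha_i$ be regular, and let $r$ be the role opposite to that of $i$. By
\eqref{eq:count} and the Lipschitz property of $\lambda_r$,
\[
\#\{j\sim i:\alpha_i-\alpha_j\le t\}
=n\rho_n\lambda_r(\alpha_i)(t+\delta)+\tO(n^{1/4}),\qquad|t|\le\delta.
\]
Integration by parts gives, for $f\in C^1[-\delta,\delta]$,
\[
\sum_{j\sim i}f(\alpha_i-\alpha_j)
=n\rho_n\lambda_r(\alpha_i)\int_{-\delta}^{\delta}f
+\tO(n^{1/4})\,(\|f\|_\infty+\delta\|f'\|_\infty).
\]
For the odd function $f=\gamma_g(\alpha_i,\cdot)$ the integral vanishes, so
$\Gamma_i^g=\tO(n^{-3/4})$. Only $\tO(\sqrt n)$ respondents have an activity
that is not regular, and for them $\Gamma_i^g=\tO(n^{-1/2})$ directly from
\eqref{eq:kernel}. This proves the first claim.

For $f=\kappa(\alpha_i,\cdot)$, Lemma~\ref{lem:pair}(a) gives
\[
b_i=n\rho_n\lambda_r(\alpha_i)\int_{-\delta}^{\delta}\kappa(\alpha_i,t)\,dt
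+\tO(n^{-1/4}).
\]
By \eqref{eq:kernel}, the main term is $\tO(1)$-Lipschitz in $\alpha_i\in J$.
\end{proof}

\subsection{Variance scale and observable denominator}

\begin{lemma}[Variance]
\label{lem:variance}
We have $\max_i\E s_i^2\le C$, $cn\le\sigma^2\le Cn$, and
\begin{equation}
\sigma^2=\sum_i\Var s_i-\E U_2+\tO(\sqrt n).
\label{eq:variance}
\end{equation}
\end{lemma}

\begin{proof}
\emph{The identity.} Expanding the variances gives
\[
\sigma^2=\sum_i\Var s_i-\E U_2+\sum_e(\E h_e)^2
+\sum_{e\cap f=\varnothing}\Cov(h_e,h_f),
\]
where the last sum is over ordered pairs $(e,f)$. By Lemma~\ref{lem:pair}(a),
$\sum_e(\E h_e)^2=\tO(\sqrt n)$.

For disjoint $e$ and $f$, the scores $h_e$ and $h_f$ are independent given the
four dyads $A_{uv}$ with $u\in e$ and $v\in f$. Switch these dyads on one at a
time, apply Lemma~\ref{lem:pair}(b), and average over the dyads $e$ and $f$
themselves. The conditional mean of $h_e$ is then a constant plus
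\[
\sum_{u\in e,\,v\in f}A_{uv}\gamma_{u,e}^{g(v)}+\tO(n^{-3/2}),
\]
and likewise for $h_f$. The coefficients are $\tO(n^{-1})$, so
\[
\Cov(h_e,h_f)=\sum_{u\in e,\,v\in f}p_{uv}(1-p_{uv})
\gamma_{u,e}^{g(v)}\gamma_{v,f}^{g(u)}+\tO(n^{-5/2}).
\]
Sum over the $\tO(n^3)$ disjoint pairs $(e,f)$. Including the main terms with
$u\ne v$ for the $\tO(n^2)$ intersecting pairs changes the total by $\tO(1)$.
Hence, by Lemma~\ref{lem:rows},
\[
\sum_{e\cap f=\varnothing}\Cov(h_e,h_f)
=\sum_{u\ne v}p_{uv}(1-p_{uv})\Gamma_u^{g(v)}\Gamma_v^{g(u)}+\tO(\sqrt n)
=\tO(\sqrt n).
\]
This proves \eqref{eq:variance}.

\emph{Upper bound.} Let $j,k\sim i$, and condition on $\cA_{\{i,j,k\}}$ and
$W_i$. Then $D_j$ and $D_k$ are independent if $j\ne k$. By
Lemma~\ref{lem:llt}, the conditional probability that $D_j=d$ is at most
\[
\omega_j(d)=Cn^{-1/2}\exp[-c\{d-\bar d(\alpha_j)\}^2/n]+C/n.
\]
By \eqref{eq:packing} and $\bar d\,'\asymp n$, an interval of length $\sqrt n$
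contains $\bar d(\alpha_j)$ for only $O(\sqrt n)$ nodes $j$. So
$\omega(d)=\sum_{j\sim i}\omega_j(d)$ is bounded uniformly in $d$, and
\[
\E s_i^2\le\sum_{j,k\sim i}\Pp(D_j=D_k=D_i)
\le\E\{\omega(D_i)+\omega(D_i)^2\}\le C.
\]
With \eqref{eq:variance}, this gives $\sigma^2\le Cn$.

\emph{Lower bound.} Let $I$ consist of $i$ and its partners. Given $\cA_I$ and
$W_i$, the scores $h_{ij}$, $j\sim i$, are independent, and their means are
$O(n^{-1/2})$ by \eqref{eq:atom}. The law of total variance gives
\[
\Var s_i\ge\E\Var(s_i\mid\cA_I,W_i)\ge\sum_{j\sim i}(\E h_{ij}^2-C/n).
\]
Summing over $i$ counts every pair twice, so \eqref{eq:variance} yields
$\sigma^2\ge\E U_2-\tO(\sqrt n)$. By overlap, $\lambda_B$ and $\lambda_O$ are
bounded away from zero on a fixed interval of positive length. By
\eqref{eq:count}, the middle half of this interval contains the activities of
at least $cn$ respondents in $B$, and each of them has at least $c\sqrt n$
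partners within activity distance $n^{-1/2}$. Lemma~\ref{lem:pair}(c) now gives
$\E U_2\ge cn$.
\end{proof}

\begin{lemma}[Observable denominator]
\label{lem:denominator}
With overwhelming probability, $\widehat V=\sigma^2+\tO(n^{5/6})$.
\end{lemma}

\begin{proof}
Partition the activities into $O(\sqrt n)$ intervals of length $\delta$. By
Lemma~\ref{lem:window} and the triangle inequality, $\sum_is_i^2-U_2$ is w.o.p.\
within $\tO(n^{3/4})$ of its mean. By \eqref{eq:variance}, that mean is
$\sigma^2+\sum_ib_i^2+\tO(\sqrt n)$. It remains to show that w.o.p.
\begin{equation}
\sum_i\widehat b_i^{\,2}=\sum_ib_i^2+\tO(n^{5/6}).
\label{eq:smoother}
\end{equation}
By Lemmas~\ref{lem:window} and~\ref{lem:variance}, we may assume that
\eqref{eq:order} holds and that all $s_i$, $\widehat b_i$ and $b_i$ are
$\tO(1)$.

Rank the respondents of each role by activity, breaking ties by index, and cut
at the positions used in Definition~\ref{def:test}. This associates with each
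degree block $\widehat{\cC}$ a nonrandom block $\cC$ of the same size, which
has order $n^{2/3}$. On \eqref{eq:order}, the two rankings agree on any two
nodes whose activities are more than $\delta$ apart. The two ranks of a node
therefore differ by $\tO(\sqrt n)$, and
$|\cC\mathbin{\triangle}\widehat{\cC}|=\tO(\sqrt n)$. Consequently,
\begin{equation}
\widehat b_i=\frac1{|\cC|}\sum_{j\in\cC}s_j+\tO(n^{-1/6}),
\qquad i\in\widehat{\cC}.
\label{eq:blocks}
\end{equation}

Let $J$ be the smallest interval containing the activities of $\cC$. Only
$\tO(\sqrt n)$ nodes lie within $\delta$ of an endpoint, which is fewer than a
block contains. So the $\delta$-neighborhood of an endpoint meets at most two
of the intervals $J$ in each role. The $O(1)$ blocks whose interval is not
regular contribute $\tO(n^{2/3})$ to each side of \eqref{eq:smoother}.

Now let $J$ be regular. The intensity of the block's role is bounded away from
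zero on $J$, and every respondent of that role with activity interior to $J$
belongs to $\cC$. Thus \eqref{eq:count} gives $|J|=O(n^{-1/3})$. Splitting $J$
into $O(n^{1/6})$ windows and applying Lemma~\ref{lem:window} gives
$\sum_{j\in\cC}(s_j-b_j)=\tO(n^{5/12})$ w.o.p. By Lemma~\ref{lem:rows}, the
$b_j$ vary by $\tO(n^{-1/4})$ over $\cC$. So \eqref{eq:blocks} implies that
$\widehat b_i=b_j+\tO(n^{-1/6})$ for all $i\in\widehat{\cC}$ and $j\in\cC$.
Squaring and summing over the blocks proves \eqref{eq:smoother}.
\end{proof}

\subsection{Normal limit and conservative calibration}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:variance} and~\ref{lem:denominator} give (i) and (ii).

For (iii), let $Y_m$ be the sum of $s_i-b_i$ over the respondents $i\in B$ with
$\alpha_i\in[m\delta,(m+1)\delta)$. There are $K=O(\sqrt n)$ nonempty windows,
and $U-\E U=\sum_mY_m$. The variable $Y_m$ depends only on dyads having an end
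with activity in $[(m-1)\delta,(m+2)\delta)$. An activity lies in three such
intervals, so the $Y_m$ form a read-$6$ family. They are polynomially bounded,
and Lemma~\ref{lem:window} gives $\tau=\max_m\|Y_m\|_4=\tO(n^{1/4})$. Hence
\[
K^{3/4}\tau^2/\sigma^2=\tO(n^{3/8+1/2-1})\longrightarrow0.
\]
Proposition~\ref{prop:read} gives the normal limit along every sequence of
frames $S_n\in\cG_n$. The limit distribution function is continuous, so the
Kolmogorov distance tends to zero along every such sequence. Choosing $S_n$ to
maximize this distance over the finite set $\cG_n$ proves uniformity.

For (iv), return to the sums over all sampled $B/O$ pairs.
Proposition~\ref{prop:sign} gives $\E U\le0$, so
\[
\mathcal T\le(U-\E U)/\widehat V_\dagger^{1/2}.
\]
By (i) and (ii), $\widehat V_\dagger=\widehat V$ w.o.p. By (ii), (iii) and
Slutsky's lemma, the right side exceeds $z_{1-\alpha}$ with probability tending
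to $\alpha$, uniformly over $\cG_n$. Averaging over the frame adds at most
$\Pp(S\notin\cG_n)\to0$, which proves the last assertion.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Borcea et~al.(2009)]{borcea2009}
Borcea, J., Br\"and\'en, P., and Liggett, T.~M. (2009).
Negative dependence and the geometry of polynomials.
\emph{Journal of the American Mathematical Society}, 22:521--567.

\bibitem[Burkholder(1973)]{burkholder1973}
Burkholder, D.~L. (1973).
Distribution function inequalities for martingales.
\emph{Annals of Probability}, 1:19--42.

\bibitem[Chatterjee(2008)]{chatterjee2008}
Chatterjee, S. (2008).
A new method of normal approximation.
\emph{Annals of Probability}, 36:1584--1610.

\bibitem[Combes(2015)]{combes2015}
Combes, R. (2015).
An extension of McDiarmid's inequality. arXiv:1511.05240.

\bibitem[Eichelsbacher et~al.(2021)]{eichelsbacher2021}
Eichelsbacher, P., Redno{\ss}, B., Th\"ale, C., and Zheng, G. (2021).
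A simplified second-order Gaussian Poincar\'e inequality in discrete setting
with applications. arXiv:2108.05216.

\bibitem[Gavinsky et~al.(2015)]{gavinsky2015}
Gavinsky, D., Lovett, S., Saks, M., and Srinivasan, S. (2015).
A tail bound for read-$k$ families of functions.
\emph{Random Structures \& Algorithms}, 47:99--108.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Lin and Reinert(2009)]{lin2009}
Lin, K. and Reinert, G. (2009).
Joint vertex degrees in an inhomogeneous random graph model. arXiv:0912.4812.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
McDiarmid, C. (1989).
On the method of bounded differences.
In \emph{Surveys in Combinatorics, 1989}, pages 148--188. Cambridge University
Press.

\bibitem[McLeish(1974)]{mcleish1974}
McLeish, D.~L. (1974).
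Dependent central limit theorems and invariance principles.
\emph{Annals of Probability}, 2:620--628.

\bibitem[McShane(1934)]{mcshane1934}
McShane, E.~J. (1934).
Extension of range of functions.
\emph{Bulletin of the American Mathematical Society}, 40:837--842.

\bibitem[Petrov(1975)]{petrov1975}
Petrov, V.~V. (1975).
\emph{Sums of Independent Random Variables}. Springer.

\bibitem[Tseng(2026)]{tseng2026}
Tseng, Y.-h. (2026).
Activity-conditioned residual association from aggregated relational data.
arXiv:2608.27599.

\bibitem[Warnke(2016)]{warnke2016}
Warnke, L. (2016).
On the method of typical bounded differences.
\emph{Combinatorics, Probability and Computing}, 25:269--299.

\end{thebibliography}

\end{document}
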